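# Head Extinction and Spontaneous Routing in Multi-Head Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gradient-flow model of multi-head self-attention, heads on orthogonal subspaces remain coupled through the radial shadows identified by Pendharkar. Every token has unit norm, and the heads compete for it. We ask which head a random token ends up in.

For $H\ge2$ orthogonal heads of equal rank and $n=d^{o(1)}$ independent uniform tokens on $S^{d-1}$, the answer changes at an explicit inverse temperature $\beta_c$, which we locate up to an additive $o(1)$. Below $\beta_c$, all tokens converge to one point in the subspace of a single head, and the other heads die (Theorem 10). Above $\beta_c$, all but a vanishing fraction of the tokens go to the head on which their own initial projection is largest. Each head then holds one cluster, and these clusters never merge (Theorem 14). For bounded $n$ the threshold is $H\log\log\sqrt d+o(1)$, and for $n\ge\log d$ it is given by the Lambert $W$-function. The results describe the infinite-time limit of the full nonlinear dynamics, for both the sphere flow and the normalized flow.

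## 1 Introduction

### Background

Geshkovski, Letrouit, Polyanskiy and Rigollet [GLPR25] treat the tokens of a transformer as interacting particles on a sphere. For one head and random tokens in high dimension, their picture is complete. The tokens start almost orthogonal, their inner products follow a single scalar ODE, and they collapse to a point at every inverse temperature $\beta$.

Pendharkar [Pen26] studies $H$ heads as one gradient flow. That paper shows that mutually orthogonal heads still interfere. The projection onto the sphere subtracts from each head the *radial shadows* of all the others, so the energy of a single head need not increase.

### The selection gap

This leaves open what the interference achieves. A random token in high dimension divides its squared norm almost equally among the heads, up to fluctuations of order $d^{-1/2}$. Does this division persist? If it does not, which head gets the token, and do all tokens make the same choice?

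The equiangular reduction cannot answer this, because it discards the fluctuations. Nor can a list of stable equilibria, since single-cluster and multi-cluster attractors coexist on both sides of the threshold found here (Remark 12).

The outcome is decided by a race. A token's attention to itself amplifies its own preference among the heads. Its attention to other tokens aligns them and averages their preferences.

### This paper

Let $M_1,\dots,M_H$ project onto mutually orthogonal subspaces of dimension $d/H$. Fix $H\ge2$ and $\epsilon>0$. Let $d\to\infty$, with $2\le n=d^{o(1)}$ independent uniform tokens.

**(i) The critical temperature (Proposition 6).** The threshold is $\beta_c=Hb_c$, where
$$
e^{b_c}\int_0^\infty\frac{e^{-u}}{1+nu/b_c}\,du=\frac12\log d .
$$
In particular,
$$
\beta_c=H\log\log\sqrt d+o(1)\quad(n\text{ bounded}),\qquad
\beta_c=H\,W\!\Big(\frac{n\log d}{2\log n}\Big)+o(1)\quad(n\ge\log d).
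$$

**(ii) One head takes every token (Theorem 10).** If $0<\beta\le\beta_c-\epsilon$, then with high probability all tokens converge to a common point in the image of a single $M_h$. Within bounded distance of the threshold, the surviving head is
$$
\arg\max_h\ \sum_i\|M_hx_i(0)\|^2 .
$$

**(iii) Each token chooses its own head (Theorem 14).** If $\beta\ge\beta_c+\epsilon$, then with high probability token $i$ goes to
$$
\arg\max_h\ \|M_hx_i(0)\|^2 ,
$$
and tokens merge exactly when they go to the same head. If $n\to\infty$, the limit consists of exactly $H$ nearly orthogonal clusters of nearly equal size. Thus the flow performs the top-1 routing of a mixture of experts [FZS22], although it contains no router.

**(iv) An exclusion principle (Theorem 9).** Suppose that at some time the scores of one head are nonnegative and entrywise smaller than those of another. Then the first head dies. This holds for all $n$, $d$, $H$ and $\beta>0$.

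### What is new

- **A sharp threshold for the final state.** To our knowledge, the limit of this flow from random tokens had not been determined at any temperature. We determine it outside a window of width $o(1)$.
- **Failure of the equiangular description.** It predicts one cluster shared equally by all heads. This prediction is wrong in both phases.
- **Typical failure of collapse.** Open Problem 2 of [Pen26] asks whether every stable critical point is a single cluster. Above $\beta_c$, multi-cluster limits not only exist but have probability tending to one as $n\to\infty$.

### Relation to prior work

The model and the radial shadows are from [Pen26]; another gradient-flow formulation with several heads appears in [MDC+26]. The threshold $\beta^*$ of [Pen26] marks where a sufficient condition for per-head monotonicity fails at orthogonal tokens. It does not concern the limit of the flow.

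With one isotropic head and $d\ge3$, almost every trajectory collapses [MTG18, CRMB24], and multiple clusters are only metastable [GKPR24]. Anisotropic single heads can be multistable [Alt25]. Kuehn and Yoon [KY26] derive a replicator equation for the eigendirections of one head, where the spectrum selects the winner. Our heads are exchangeable, so the data must select it.

The closest phase transitions also concern one head. Chen, Lin, Polyanskiy and Rigollet [CLPR25] prove that an attention layer stops contracting at $\beta\asymp\log n$. Gao, Yang and Chen [GYC26] observe fragmentation of Gaussian tokens numerically, in a regime where finite systems can still coarsen.

We borrow several ideas. Following initial fluctuations through a linear instability is the approach of Bruno, Pasqualotto and Agazzi [BPA25]. Theorem 9 adapts the comparison principle for cooperative systems [Smi95]. The cone argument in Proposition 11 is modelled on the hemisphere arguments of [GLPR25, CRMB24].

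### Organization

Section 2 fixes the model, and Section 3 defines $\beta_c$. Sections 4 and 5 treat the phase below the threshold, and Sections 6 and 7 the phase above it. Sections 8 and 9 give conclusions and open problems.

## 2 Setup and Notation

### 2.1 Tokens, Shadows, and Dynamics

For $x_1,\dots,x_n\in S^{d-1}$ and $\beta>0$, put
$$
K^h_{ij}=e^{\beta\langle x_i,M_hx_j\rangle},\qquad
f_i^h=\sum_jK^h_{ij}M_hx_j,\qquad
Z_i=\sum_{h,j}K^h_{ij}.
$$
The energies are $\mathcal E^h=\frac1{2\beta n^2}\sum_{i,j}K^h_{ij}$ and $\mathcal E_{\rm multi}=\sum_h\mathcal E^h$. The **radial shadows** are $a_i^h=\langle f_i^h,x_i\rangle$, with sum $a_i=\sum_ha_i^h$. We study
$$
\dot x_i=\omega_i\Big(\sum_hf_i^h-a_ix_i\Big).\tag{1}
$$
The **sphere flow** has $\omega_i=1$. The **normalized flow** has $\omega_i=\bar Z(t)/Z_i$. Here $\bar Z$ is any continuous function bounded between positive constants; it only sets the clock. Up to a change of time, these are the two flows on the sphere in [Pen26].

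For symmetric $M_h$, both are gradient flows of $\mathcal E_{\rm multi}$ for analytic metrics. We use two standard facts about analytic gradient flows on compact manifolds.

- **(F1)** Every trajectory converges to a critical point [Łoj84]. We denote the limit by $x_i(\infty)$.
- **(F2)** For almost every initial point, the Hessian at the limit is negative semidefinite [GLPR25, Appendix A].

### 2.2 Conditions on Heads and Tokens

**Condition 1 (OP: Orthogonal Projections).** We have $M_h=M_h^\top=M_h^2$, $M_hM_{h'}=0$ for $h\ne h'$, and $\sum_hM_h=I$.

**Condition 2 (R: Random Tokens).** The number $H\ge2$ is fixed, and every $M_h$ has rank $p=d/H$. The $x_i(0)$ are independent and uniform on $S^{d-1}$. We let $d\to\infty$ with $n\ge2$ and $\log n=o(\log d)$. The parameter $\beta$ may depend on $d$.

### 2.3 Two Per-Head Identities

Assume OP, and set
$$
b=\beta/H,\qquad y_i^h=\sqrt H\,M_hx_i,\qquad r_i^h=\|y_i^h\|,\qquad
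G^h_{ij}=\langle y_i^h,y_j^h\rangle=r_i^hr_j^h\gamma^h_{ij}.
$$
Then $K^h_{ij}=e^{bG^h_{ij}}$, $\sum_h(r_i^h)^2=H$, and $a_i=\frac1H\sum_{h,k}K^h_{ik}G^h_{ik}$. Let $Y^h$ have rows $y_i^h$, and write $A=\operatorname{diag}(a_i)$ and $\Omega=\operatorname{diag}(\omega_i)$.

**Identity 3 (Matrix form).** With $B^h=\Omega(K^h-A)$,
$$
\dot Y^h=B^hY^h,\qquad \dot G^h=B^hG^h+G^h(B^h)^\top.\tag{2}
$$
The forward propagator $\Psi^h$ of $B^h$ is invertible and entrywise nonnegative, with positive diagonal.

*Proof.* Apply $M_h$ to (1). The off-diagonal entries of $B^h$ are positive, which gives the signs of $\Psi^h$. ∎

Under R and for large $d$, the rows of each $Y^h(0)$ are almost surely linearly independent. Hence $r_i^h>0$ at all finite times.

**Identity 4 (Polar form).** Omit the index $h$ and put $J_{ik}=K_{ik}r_k/r_i$. Then
$$
\frac{d}{dt}\log r_i=\omega_i\Big(e^{br_i^2}+\sum_{k\ne i}J_{ik}\gamma_{ik}-a_i\Big),\tag{3}
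$$
$$
\dot\gamma_{ij}=\omega_i\sum_{k\ne i}J_{ik}(\gamma_{kj}-\gamma_{ik}\gamma_{ij})+(i\leftrightarrow j).\tag{4}
$$

*Proof.* Split $\dot y_i$ in (2) into its components parallel and perpendicular to $y_i$. ∎

### 2.4 Standing Assumptions

Every result holds for both flows.

| Result | Conditions | Regime |
|---|---|---|
| Theorem 9 (exclusion) | OP | all $n,d,H,\beta$ |
| Theorem 10 (collapse) | OP, R | $\beta\le\beta_c-\epsilon$ |
| Proposition 11 (caps) | OP | $\beta\ge2$, $e^\beta\ge8n\beta$ |
| Theorem 14 (routing) | OP, R | $\beta\ge\beta_c+\epsilon$ |

Positive constants $c,C$ depend only on $H$ and on parameters declared fixed. The abbreviation w.h.p. means with probability tending to one. Matrix inequalities are entrywise. Differential inequalities for maxima and minima hold for almost every $t$.

## 3 Critical Temperature Threshold

### 3.1 The Balanced Trajectory

Equations (3)–(4) have the solution $r_i^h=1$ and $\gamma_{ij}^h=\gamma(t)$ for $i\ne j$, where
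$$
\dot\gamma=F(\gamma):=2\kappa(1-\gamma)\big(1+(n-1)\gamma\big),\qquad \kappa=e^{b\gamma},\qquad\gamma(0)=0.\tag{5}
$$
For the normalized flow we take $\bar Z=H(e^b+(n-1)\kappa)$, so that $\omega_i=1$ on this solution. Let $t(s)$ be the time at which $\gamma=s$.

The term $e^{br_i^2}$ in (3) amplifies an imbalance between heads at the rate
$$
\mu=2be^b .
$$
By Lemma 7 below, the logarithm of the total amplification before the tokens align is asymptotic to
$$
\Theta(b)=be^b\int_0^\infty\frac{e^{-bs}}{1+ns}\,ds=e^b\int_0^\infty\frac{e^{-u}}{1+nu/b}\,du .\tag{6}
$$

**Definition 5 (Critical temperature).** Let $b_c$ be the unique solution of $\Theta(b_c)=\frac12\log d$, and let $\beta_c=Hb_c$.

**Proposition 6 (Size of the Threshold).** *(Requires: R.)*

- (a) $\Theta(b)/e^b$ is increasing, and $\Theta(b)/(be^b)$ is decreasing.
- (b) For large $d$, $\frac12\log d\le e^{b_c}\le n\log d$.
- (c) If $b\ge b_c-O(1)$, then $\Theta(b)\ge c\log d$ and $n=o(\mu)$.
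- (d) The two formulas in item (i) of the introduction hold.

*Proof.* Part (a) can be read from (6). Part (b) follows from $e^b/(1+n/b)\le\Theta\le e^b$, where the lower bound is Jensen's inequality.

The first claim of (c) follows from (a). For $b\ge1$, splitting the first integral at $s=1$ gives $\Theta\le be^b(1+\log(1+n))/n$. This gives the second claim, since $\log n=o(\log d)$.

If $n$ is bounded, then $n/b_c\to0$, so $\Theta(b_c)\sim e^{b_c}$. If $n\ge\log d$, then $1\le b_c\le2\log n$. Use $\int_0^\infty e^{-u}(1+Nu)^{-1}du\sim N^{-1}\log N$ with $N=n/b_c$. This gives $b_ce^{b_c}\sim n\log d/(2\log n)$. ∎

**Lemma 7 (Amplification before alignment).** For $0<u_0<b$,
$$
\mu\,t(u_0/b)\ge(1-e^{-u_0})\,\Theta(b).
$$
With $s_b=1-1/(b+2)$, the quantity $\mu\,t(s_b)$ is increasing in $b$. It is at most $(1+o(1))\Theta(b)$ as $b\to\infty$, uniformly in $n$.

*Proof.* Let $\nu$ be the probability measure on $(0,\infty)$ proportional to $e^{-u}(1+nu/b)^{-1}du$. Shifting the variable shows that $\nu([u_0,\infty))\le e^{-u_0}$. By (5),
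$$
\mu\,t(s)=\int_0^s\frac{be^{b(1-v)}\,dv}{(1-v)(1+(n-1)v)}=\Theta\int_0^{bs}\psi(u/b)\,\nu(du),
$$
where
$$
1\le\psi(v)=\frac{1+nv}{(1-v)(1+(n-1)v)}\le\frac{1+v}{1-v}.
$$
The lower bound and the monotonicity follow. Splitting the last integral at $u=\sqrt b$ gives $\mu t(s_b)/\Theta\le1+O(b^{-1/2})+2(b+2)e^{-\sqrt b}$. ∎

### 3.2 Fluctuations

We measure the deviation from the balanced trajectory by
$$
\rho_i^h=\log r_i^h-\frac1H\sum_{h'}\log r_i^{h'},\qquad \chi_{ij}^h=\gamma_{ij}^h-\gamma\quad(i\ne j).
$$
Write $z^h=(\rho^h,\chi^h)$ and $z=(z^h)_h$. On these arrays, $\|\cdot\|$ is the maximum norm. The constraint $\sum_h(r_i^h)^2=H$ gives
$$
\log r_i^h=\rho_i^h-\tfrac12\log\Big(\tfrac1H\sum_{h'}e^{2\rho_i^{h'}}\Big)=\rho_i^h+O(\|\rho\|^2).\tag{7}
$$
Subtracting the head average in (3) removes $a_i$. Thus $z$ solves a closed system, of which $z=0$ is a solution.

Let $\bar\rho^h$ and $\bar\chi^h$ denote averages over tokens and over pairs. Put $R=\max_{h,i}\frac1n\sum_{k\ne i}|\chi^h_{ik}|$.

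**Lemma 8 (Initial data).** *(Requires: OP, R.)* At time $0$:

- (a) $\rho_i^h=\xi_i^h-\frac1H\sum_{h'}\xi_i^{h'}$, where the $\xi_i^h$ are i.i.d., independent of $\chi$, and have density at most $C\sqrt d$.
- (b) $\mathbb P(\|z\|>v/\sqrt d)\le Cn^2e^{-cv^2}$ for $0<v\le\sqrt d$.
- (c) $R=O_{\mathbb P}(d^{-1/2})$ and $\bar\chi^h=O_{\mathbb P}(n^{-1}d^{-1/2})$.

*Proof.* Write $x_i=\tilde x_i/\|\tilde x_i\|$ with $\tilde x_i$ standard Gaussian, and set $\xi_i^h=\log(\|M_h\tilde x_i\|/\sqrt p)$. The lengths and directions of the vectors $M_h\tilde x_i$ are all independent. The logarithm of a Gamma variable of shape $k=p/2$ has density at most $k^ke^{-k}/\Gamma(k)\le\sqrt k$. This proves (a).

Part (b) is a union bound over the standard tails of chi-square variables and of coordinates on a sphere.

The cosines are centered and pairwise uncorrelated, with variance $1/p$. This bounds $\bar\chi^h$. The cosines in one row are independent. By Chebyshev's inequality, one row average in $R$ exceeds $(1+v)/\sqrt p$ with probability at most $1/(nv^2)$. There are $nH$ rows. ∎

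## 4 Head Exclusion

Every head in (2) is damped by the same matrix $A$ of total shadows. Two heads can therefore be compared without knowing $A$.

**Theorem 9 (Exclusion Principle).** *(Requires: OP; arbitrary ranks and tokens.)* Suppose that at some time $G^1_{ij}>G^h_{ij}\ge0$ for all $i,j$. Then $M_hx_i(\infty)=0$ for all $i$. If this holds for every $h\ne1$, all tokens converge to the same point of $\operatorname{Im}M_1$.

*Proof.* **Step 1: Dominance persists.** By Identity 3, $G^h$ stays nonnegative. Choose $\theta>1$ such that $D=G^1-\theta G^h>0$ at the given time $T$. By (2),
$$
\dot D=B^1D+D(B^1)^\top+E+E^\top,\qquad E=\theta\,\Omega(K^1-K^h)G^h .
$$
While $D\ge0$ we have $K^1\ge K^h$, so $E\ge0$. Variation of constants gives $D(t)\ge\Psi^1D(T)(\Psi^1)^\top>0$. Hence $D>0$ for all $t\ge T$.

**Step 2: The dominated head vanishes.** At the limit given by (F1),
$$
G^1\ge\theta G^h\ge0,\qquad K^1G^1=AG^1,\qquad K^hG^h=AG^h .
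$$
Suppose $G^h_{jj}>0$. Let $u$ and $v$ be the $j$-th columns of $G^1$ and $G^h$. Since $K^h$ is symmetric,
$$
v^\top(K^1-K^h)u=v^\top Au-v^\top Au=0 .
$$
Every term on the left is nonnegative, and the $(j,j)$ term is positive. This is a contradiction.

**Step 3: Consensus.** If only head $1$ remains, then $a_i=\sum_jK^1_{ij}\langle x_i,x_j\rangle$. The vector $u=G^1\mathbf 1$ is positive, and
$$
0=\mathbf 1^\top(K^1-A)u=\sum_{i,j}u_iK^1_{ij}\big(1-\langle x_i,x_j\rangle\big).
$$
So all tokens coincide. ∎

## 5 Collapse into a Single Head

**Theorem 10 (Collapse and Extinction).** *(Requires: OP, R; builds on Theorem 9.)* Fix $\epsilon>0$ and let $0<\beta\le\beta_c-\epsilon$. Then w.h.p. there is a head $h^*$ such that
$$
x_1(\infty)=\dots=x_n(\infty)\in\operatorname{Im}M_{h^*}.
$$
If also $\beta\ge\beta_c-O(1)$, then w.h.p. $h^*=\arg\max_h\sum_i\|M_hx_i(0)\|^2$.

*Proof.* We show that the hypothesis of Theorem 9 is met while $z$ is still small.

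**Step 1: Linearize.** By Proposition 6(b), $n$ and $e^b$ are $d^{o(1)}$. On $\|z\|\le1/(1+b)$, the second derivatives of the vector field for $z$ are bounded by a fixed polynomial in $n$, $b$ and $e^b$. So (3), (4) and (7) give
$$
\dot z^h=Lz^h+L_0z+O(d^{o(1)}\|z\|^2),\tag{8}
$$
where $L$ and $L_0$ are the following linear maps.

For $w=(\rho,\chi)$, put $\eta_{ik}=(b\gamma-1)\rho_i+(b\gamma+1)\rho_k+b\chi_{ik}$. This is the first variation of $\log J_{ik}$. Let $\Gamma_{kj}=\gamma$ for $k\ne j$ and $\Gamma_{jj}=1$. Then
$$
(Lw)_i=\mu\rho_i+\kappa\sum_{k\ne i}(\gamma\eta_{ik}+\chi_{ik}),
$$
$$
(Lw)_{ij}=-2\kappa(1+(n-1)\gamma)\chi_{ij}+\Big\{\kappa\sum_{k\ne i}\big[(\Gamma_{kj}-\gamma^2)\eta_{ik}+(1-\gamma)\chi_{ik}\big]+(i\leftrightarrow j)\Big\}.
$$

The term $L_0z$ is the same for every head. Its $i$ component comes from centering and equals $-\frac{\kappa(1+b\gamma)}H\sum_{h'}\sum_{k\ne i}\chi^{h'}_{ik}$. Its $ij$ component is $\frac12\dot\gamma(\delta\omega_i+\delta\omega_j)$, where the first variation of $\omega_i$ satisfies $|\delta\omega_i|\le3b\|z\|$.

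**Step 2: Bound the coefficients.** Define
$$
g=n\kappa\gamma(1+b\gamma),\qquad q=n\kappa(1-\gamma)+(1+b)\dot\gamma .
$$
By (5),
$$
n\kappa(1+b\gamma)\le g+q,\qquad\int_0^\infty q\,dt=\frac{n\log n}{2(n-1)}+1+b=o(\log d).\tag{9}
$$
The weights $\kappa(\Gamma_{kj}-\gamma^2)$, $k\ne i$, are nonnegative and sum to $\dot\gamma/2$. So the term in braces has absolute value at most $3q\|w\|$. It follows that
$$
\|L\|+\|L_0\|\le\mu+C_0(g+q)
$$
for an absolute constant $C_0$.

**Step 3: Separate the mean.** The map $L$ commutes with permutations of the tokens. Hence $\dot w=Lw$ splits into an equation for the means and an equation for the mean-free part. The means satisfy
$$
\frac d{dt}\begin{pmatrix}\bar\rho\\ \bar\chi\end{pmatrix}
=\begin{pmatrix}\lambda&(n-1)\kappa(1+b\gamma)\\ 2b\gamma\dot\gamma&F'(\gamma)\end{pmatrix}
\begin{pmatrix}\bar\rho\\ \bar\chi\end{pmatrix},\qquad\lambda=\mu+2(n-1)b\kappa\gamma^2.\tag{10}
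$$

For a mean-free solution, $\sum_{k\ne i}\rho_k=-\rho_i$. The coefficient of $\rho_i$ in $(Lw)_i$ is then
$$
\mu+\kappa\gamma\big((n-2)b\gamma-n\big)=\lambda-g .
$$
This is at least $-2\kappa(1+(n-1)\gamma)$. Step 2 therefore gives $F'\le\lambda-g+3q$. For mean-free solutions it also gives
$$
\frac d{dt}\|\rho\|\le(\lambda-g)\|\rho\|+(g+q)\|\chi\|,\qquad
\frac d{dt}\|\chi\|\le(\lambda-g)\|\chi\|+3q\|w\| .
$$
Thus $N=\|\rho\|+2\|\chi\|$ satisfies
$$
\dot N\le(\lambda-g/2+7q)\,N.\tag{11}
$$

**Step 4: Choose the time and bound the nonlinear error.** Apply Lemma 7 at $b_c-\epsilon/H$, and use its monotonicity statement and Proposition 6(a). This gives a fixed $\alpha>0$ with $\mu t(s_b)\le(\frac12-2\alpha)\log d$.

For a small fixed $\delta>0$, define $T$ by $\int_0^Tg\,dt=\delta\log d$. We note three consequences.

- While $\gamma\le\frac12$, (9) gives $g\le q$. So $\gamma(T)\ge\frac12$ for large $d$.
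- We have $\dot\gamma\ge1$ until $\gamma=\frac12$, and $g\ge1$ afterwards. So $T=O(\log d)$.
- When $\gamma\ge s_b$ we have $\kappa\ge e^{b-1}$ and $\mu\le4eg$. So $\mu T\le(\frac12-2\alpha+4e\delta)\log d$.

Put $S=\exp\int_0^T\lambda\ge e^{\mu T}$ and $\Lambda(t)=\exp\int_0^t(\mu+C_0(g+q))$. Choose $\delta$ so small that, for large $d$,
$$
\Lambda(T)\le d^{1/2-\alpha},\qquad\Lambda(T)\le S\,d^{\alpha/2}.
$$

By Lemma 8(b), w.h.p. $\|z(0)\|\le d^{-1/2}\log d$. Equation (8) gives
$$
\frac d{dt}\|z\|\le\big(\dot\Lambda/\Lambda+d^{o(1)}\|z\|\big)\|z\| .
$$
A continuity argument yields $\|z(t)\|\le2\Lambda(t)d^{-1/2}\log d\le d^{-\alpha+o(1)}$ on $[0,T]$.

In a difference $w=z^{h'}-z^h$, the term $L_0z$ cancels. By Duhamel's formula, $w(T)$ differs from the solution of $\dot w=Lw$ with the same initial value by at most
$$
d^{o(1)}\int_0^T\frac{\Lambda(T)}{\Lambda(t)}\,\frac{\Lambda(t)^2}{d}\,dt\le S\,d^{-1/2-\alpha/2+o(1)}.\tag{12}
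$$

**Step 5: One head dominates.** Let $\Phi$ be the propagator of (10) from $0$ to $T$. It is deterministic and entrywise nonnegative, and
$$
\Phi_{11}\ge S,\qquad\det\Phi=\exp\int_0^T(\lambda+F')\le S^2d^{-\delta+o(1)}.
$$
Put $\vartheta=\Phi_{12}/\Phi_{11}$ and $\sigma_h=\bar\rho^h(0)+\vartheta\bar\chi^h(0)$. For $h\ne h'$, the difference $\sigma_h-\sigma_{h'}$ equals $\xi_1^h/n$ plus an independent variable. By Lemma 8(a),
$$
\mathbb P(|\sigma_h-\sigma_{h'}|\le v)\le Cvn\sqrt d.\tag{13}
$$

Let $h^*$ maximize $\sigma_h$. W.h.p., for every $h\ne h^*$,
$$
\sigma:=\sigma_{h^*}-\sigma_h\ge\frac1{n\sqrt d\log d}=d^{-1/2-o(1)}.
$$
Take $w=z^{h^*}-z^h$, with initial means $(\bar\rho,\bar\chi)$. The linear equation sends these means to
$$
\Big(\Phi_{11}\sigma,\ \ \Phi_{21}\sigma+\frac{\det\Phi}{\Phi_{11}}\,\bar\chi\Big).
$$
The term containing $\bar\chi$ is at most $Sd^{-1/2-\delta+o(1)}$ in absolute value. By (11), the mean-free part is at most $Sd^{-1/2-\delta/2+o(1)}$. These two terms and the error (12) are all $o(S\sigma)$. Therefore, at time $T$ and uniformly in $i,j$,
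$$
\log\frac{r_i^{h^*}}{r_i^h}\ge(1-o(1))S\sigma,\qquad\gamma_{ij}^{h^*}-\gamma^h_{ij}\ge-o(S\sigma).
$$
All cosines are at least $\frac13$, because $\gamma(T)\ge\frac12$ and $\|z\|\to0$. Hence $G^h>0$ and $\log(G^{h^*}_{ij}/G^h_{ij})\ge(2-o(1))S\sigma>0$. Theorem 9 proves the first claim.

**Step 6: Identify the winner.** Let $b\ge b_c-O(1)$, and regard $\Phi$ and $\vartheta$ as functions of the final time. We have $\vartheta(0)=0$ and $\exp\int_0^tF'=\dot\gamma(t)/2$. Equation (10) gives
$$
\dot\vartheta=(n-1)\kappa(1+b\gamma)\frac{\det\Phi}{\Phi_{11}^2}\le n\kappa(1+b\gamma)\,e^{-\mu t}\,\dot\gamma .
$$
While $\gamma\le1/b$, we have $\dot\gamma\le2e(1+n\gamma)\le Ce^{2ent}$. This range contributes at most $Cn/(\mu-2en)$, which is $o(1)$ by Proposition 6(c). Afterwards $e^{-\mu t}\le e^{-\Theta/2}\le d^{-c}$ by Lemma 7, and the contribution is at most $d^{-c+o(1)}$. So $\vartheta\to0$.

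Now (7) and Lemma 8 give
$$
\frac Hn\sum_i\|M_hx_i(0)\|^2=1+2\sigma_h+o_{\mathbb P}(n^{-1}d^{-1/2}).
$$
By (13), the left side is w.h.p. maximized by $h^*$. ∎

In this phase $H-1$ of the per-head energies converge to $1/(2\beta)$. By Jensen's inequality, that is the smallest value they can take.

## 6 Absorbing Caps

The **cap** of head $h$ is
$$
\mathcal C_h=\{x\in S^{d-1}:\|x-M_hx\|\le s\},\qquad s=\frac1{2\beta}.
$$
For $\beta\ge2$ the caps are disjoint.

**Proposition 11 (Caps and Clusters).** *(Requires: OP.)* Let $\beta\ge2$ and $e^\beta\ge8n\beta$.

- (a) A token that enters a cap stays there.

Assume further that every $Y^h(0)$ has linearly independent rows.

- (b) Two tokens whose limits lie in the same cap have the same limit.
- (c) There is $\beta_0(H)$ with the following property. Suppose that $\beta\ge\beta_0$, that the Hessian at the limit is negative semidefinite, and that each cap contains the limits of at least $n/(2H)$ tokens. Then the limit of every token lies in a cap.

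*Proof.* **Step 1: Invariance.** Let $m=\|M_hx_i\|^2$. By (1),
$$
\dot m=2\omega_i\Big((1-m)a_i^h-m\sum_{h'\ne h}a_i^{h'}\Big).
$$
On the boundary of the cap, $1-m=s^2$. There $a_i^h\ge me^{\beta m}-n\ge\frac34e^\beta-n\ge5n\beta$. Also $\sum_{h'\ne h}|\langle x_i,M_{h'}x_k\rangle|\le s$ for each $k$, so $\sum_{h'\ne h}a_i^{h'}\le\sqrt e\,ns$. Thus $\dot m\ge2\omega_ins(\frac52-\sqrt e)>0$. This proves (a).

**Step 2: Each head has rank at most one in the limit.** By linear independence, there is $w$ with $\langle w,y_i^h(0)\rangle=\|y_i^h(0)\|$ for all $i$. By Identity 3, every $y_i^h$ stays in the closed convex cone $\{y:\|y\|\le\langle w,y\rangle\}$.

Suppose $Y^h\ne0$ at the limit, and call such a head active. Then $v=Y^hw$ is nonnegative and nonzero, and $Av=K^hv>0$. So $v>0$ and every $a_i>0$. By Perron–Frobenius, $1$ is a simple eigenvalue of the positive matrix $A^{-1}K^h$. Since $K^hY^h=AY^h$, every column of $Y^h$ is a multiple of $v$.

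Hence $M_hx_i(\infty)=\ell_i^hu_h$, with $u_h$ a unit vector and $0<\ell_i^h\le1$. The equilibrium equation becomes
$$
a_i\ell_i^h=\phi_h(\ell_i^h),\qquad\phi_h(\ell)=\sum_k\ell_k^h\,e^{\beta\ell\,\ell_k^h},\qquad0\le(\log\phi_h)'\le\beta.\tag{14}
$$

**Step 3: One cluster per cap.** Let tokens $i$ and $j$ have limits in $\mathcal C_1$. Let $D$ be the maximum of $|\log(\ell_i^h/\ell_j^h)|$ over active $h\ne1$, with $D=0$ if there are none. For these heads, $|\ell_i^h-\ell_j^h|\le sD$. The logarithmic mean is at most the arithmetic mean, so
$$
\big|(\ell_i^1)^2-(\ell_j^1)^2\big|\le D\sum_{h\ne1}\big((\ell_i^h)^2+(\ell_j^h)^2\big)\le2s^2D .
$$
Both $|\ell_i^1-\ell_j^1|$ and $|\log(\ell_i^1/\ell_j^1)|$ are therefore at most $2s^2D$.

By (14), $\ell_i^h=\ell_i^1\phi_h(\ell_i^h)/\phi_1(\ell_i^1)$, and likewise for $j$. Comparing logarithms gives
$$
D\le\big(\beta s+2(1+\beta)s^2\big)D\le\tfrac78D .
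$$
So $D=0$, which proves (b).

**Step 4: No token remains outside the caps.** Under the hypotheses of (c), for all $h$ and all $\ell\in[0,1]$,
$$
cne^{\beta\ell}\le\phi_h(\ell)\le ne^{\beta\ell},\qquad\phi_h'(\ell)\ge c\beta\,\phi_h(\ell).
$$
Fix $i$. Some $\ell_i^h$ is at least $H^{-1/2}$, so (14) gives $a_i\ge cne^{\beta/\sqrt H}$. By (14) again, any $\ell_i^h$ below $1/(2\sqrt H)$ is at most $Ce^{-\beta/(2\sqrt H)}$. So for large $\beta$, a token outside the caps has two coordinates $\ell_i^h,\ell_i^{h'}\ge1/(2\sqrt H)$.

At both coordinates, $\phi'\ge c\beta a_i/(2\sqrt H)>a_i$. Move this token alone along a great circle with unit tangent $v_hu_h+v_{h'}u_{h'}\perp x_i$. The second derivative of $n^2\mathcal E_{\rm multi}$ is
$$
\sum_{k\in\{h,h'\}}v_k^2\Big(\phi_k'(\ell_i^k)+\big(1+\beta(\ell_i^k)^2\big)e^{\beta(\ell_i^k)^2}-a_i\Big)>0 .
$$
This contradicts the assumption on the Hessian. ∎

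**Remark 12 (The transition is dynamical).** Assign the tokens to nonempty caps in any way, and maximize $\mathcal E_{\rm multi}$ over the resulting product of caps. By Step 1, a maximizer is an interior equilibrium. It is a local maximum, and hence Lyapunov stable [AK06]. For fixed $n$, stable multi-cluster states thus exist above a constant value of $\beta$, while $\beta_c\to\infty$. Theorem 10 says that random tokens avoid all of them until $\beta$ reaches $\beta_c$.

## 7 Spontaneous Routing

The **lead** of head $h$ at token $i$ is $\min_{h'\ne h}(\rho_i^h-\rho_i^{h'})$. We first show that a very small lead is decisive if the tokens have not yet aligned.

**Lemma 13 (Capture).** *(Requires: OP; all $r_i^h>0$.)* Fix $H\ge2$ and $\alpha\in(0,1)$. Let $b\to\infty$ with $n=o(be^b)$. Suppose that at some time $\zeta=\max_{h,\,j\ne k}|\gamma^h_{jk}|$ satisfies
$$
\zeta\to0,\qquad n\zeta\le e^{(1-\alpha)b}.
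$$
Then, for large $b$, every token at which a head has lead at least $b^{-5}$ at that time enters the cap of that head.

*Proof.* Call the given time $0$. For the normalized flow, use the clock $\bar Z=n+e^b$. Put
$$
\tau=C_1\Big(e^{-b}+\frac{\log b}{n+e^b}\Big),
$$
where the constant $C_1$ is chosen in Step 3. Then $n\tau=o(b)$.

**Step 1: A working hypothesis.** We distinguish two cases.

- *Case I:* $n\le e^{(1-\alpha/2)b}$. Put $\zeta'=\alpha/4$. Then $ne^{b\zeta'}\le e^{(1-\alpha/4)b}$.
- *Case II:* $n>e^{(1-\alpha/2)b}$. Put $\zeta'=e^{-\alpha b/4}$. Then $e^{b\zeta'}\le2$ and $\zeta+1/n\le2e^{-\alpha b/2}$.

In both cases $\Xi:=n\zeta'e^{b\zeta'}\le e^{(1-\alpha/5)b}$.

We work on the interval on which $|G^h_{jk}|\le\zeta'$ for all $h$ and all $j\ne k$. Let $m_j=\max_h(r_j^h)^2\ge1$. In both cases $Z_j$ is within constant factors of $n+e^{bm_j}$. So for both flows,
$$
\sum_{k\ne j}K^h_{jk}|G^h_{jk}|\le\Xi,\qquad c\,\frac{n+e^b}{n+e^{bm_j}}\le\omega_j\le C.\tag{15}
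$$
Convexity of $m\mapsto me^{bm}$ on $[0,\infty)$ also gives $a_j\ge e^b-\Xi$.

**Step 2: The hypothesis lasts until time $\tau$.** Put $\hat r_j^h=\max(r_j^h,\frac12)$. For almost every $t$,
$$
\omega_j(K^h_{jj}-a_j)-\frac d{dt}\log\hat r_j^h\le C\,\Xi .
$$
Where $r_j^h>\frac12$, this follows from (3) and (15). Elsewhere the derivative vanishes almost everywhere, and $K^h_{jj}\le e^{b/4}\le a_j$.

Let $X=\max_{h,\,j\ne k}|G^h_{jk}|/(\hat r_j^h\hat r_k^h)$. Then $X(0)\le\zeta$, $X\le1$, and $|G^h_{jk}|\le HX$ for $j\ne k$. By (2),
$$
\dot G^h_{jk}=\omega_j(K^h_{jj}-a_j)G^h_{jk}+\omega_j\sum_{l\ne j}K^h_{jl}G^h_{lk}+(j\leftrightarrow k).
$$
The sum over $l$ has absolute value at most $He^{b\zeta'}(1+nX)$. Therefore
$$
\dot X\le Ce^{b\zeta'}(1+nX).
$$
For $t\le\tau$, Case I gives $X\le\zeta+Cne^{b\zeta'}\tau=o(1)$. Case II gives $X\le(\zeta+1/n)e^{Cn\tau}\le e^{-\alpha b/2+o(b)}$. In both cases $HX<\zeta'$, so the hypothesis holds on $[0,\tau]$.

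**Step 3: The lead grows.** Let $\Delta$ be the lead at token $i$, and let $m=m_i$. The second-largest head has squared radius $me^{-2\Delta}$. While $b^{-5}\le\Delta\le2\log b$, equations (3) and (15) give
$$
\dot\Delta\ge\omega_i\Big(e^{bm}-e^{bme^{-2\Delta}}-2b^4\Xi\Big)\ge c\,\omega_ie^{bm}\min(1,b\Delta).
$$
By (15), $\omega_ie^{bm}\ge ce^b$. So $\Delta$ reaches $1$ within time $Ce^{-b}$.

From then on $m\ge H/(1+(H-1)e^{-2})>\frac32$. Hence $e^{bm}\ge n$ and $\dot\Delta\ge c(n+e^b)$. For a suitable $C_1$, the lead reaches $2\log b$ before time $\tau$. At that moment the squared distance from $x_i$ to the leading subspace is at most $Hb^{-4}<s^2$. ∎

**Theorem 14 (Token-Level Routing).** *(Requires: OP, R; builds on Proposition 11 and Lemma 13.)* Fix $\epsilon>0$ and let $\beta\ge\beta_c+\epsilon$. Put $\hat h_i=\arg\max_h\|M_hx_i(0)\|$. Then w.h.p. there are labels $h_1,\dots,h_n$ such that:

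- (a) $x_i(\infty)\in\mathcal C_{h_i}$ for every $i$;
- (b) $x_i(\infty)=x_j(\infty)$ if and only if $h_i=h_j$;
- (c) $h_i=\hat h_i$ for all but $o(n)$ tokens, and hence for all tokens if $n$ is bounded.

*Proof.* By Proposition 6, we have $b\to\infty$, $n+b=o(\mu)$ and $\Theta\ge\frac12e^{\epsilon/H}\log d$. In particular $\log n\le2b$ and $e^\beta\ge8n\beta$ for large $d$.

Put $\iota=(b^{-1/3}+n/\mu)^{1/3}$, which tends to $0$. Call token $i$ **good** if $\hat h_i$ has initial lead at least $\iota/\sqrt d$. Steps 1–4 show that w.h.p. every good token enters $\mathcal C_{\hat h_i}$.

If $b>d^{1/8}$, Lemma 13 applies at time $0$. Indeed, w.h.p. $\zeta\le d^{-1/2}\log d$, and $\iota/\sqrt d\ge\iota b^{-4}\ge b^{-5}$. So assume $b\le d^{1/8}$, and define
$$
e^{\mu t_*}=\sqrt d/b^4,\qquad Q(t)=b^{2/3}d^{-1/2}e^{\mu t}.
$$
Then $Q\le b^{-3}$ on $[0,t_*]$. By Lemma 8, w.h.p. $\|z(0)\|\le Q(0)$ and $R(0)\le1/(\iota\sqrt d)$.

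**Step 1: The balanced trajectory has not aligned by time $t_*$.** Fix $u_0$ so large that $\theta^{-1}:=(1-e^{-u_0})e^{\epsilon/H}>1$. Lemma 7 gives $t_*\le\theta\,t(u_0/b)$.

The function $\log(1+(n-1)\gamma)$ has time derivative $2(n-1)e^{b\gamma}(1-\gamma)$. On $[0,t(u_0/b)]$ this derivative is increasing and at least $n/2$. The function starts at $0$ and is bounded by $\log n$. By convexity, $1+(n-1)\gamma(t_*)\le n^\theta\le\mu^\theta$. Also $\dot\gamma\ge n\gamma$ on this interval.

With $\alpha=(1-\theta)/3$, we obtain on $[0,t_*]$
$$
b\gamma\le u_0,\qquad1+n\gamma\le e^{(1-2\alpha)b},\qquad nt_*\le4b,\qquad\int_0^{t_*}n\gamma\,dt\le\frac{u_0}b.\tag{16}
$$

**Step 2: Expand the equations.** Suppose $\|z\|\le2Q$ up to some time in $[0,t_*]$. By (7) and $b\gamma\le u_0$,
$$
e^{b(r_i^h)^2}=e^b+\mu\rho_i^h+O(\mu bQ^2),\qquad K^h_{ik},\,J^h_{ik}=\kappa+O(Q+b|\chi^h_{ik}|)\quad(k\ne i).
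$$
Since $\sum_h\rho_i^h=0$ and $b^2Q\le1$, it follows that $\omega_i=1+O(Q+bR)$. Substituting into (3) and (4), and using $b\gamma\le u_0$ again, gives
$$
|\dot\rho_i^h-\mu\rho_i^h|\le C\big(\mu bQ^2+n\gamma Q+nR\big),\tag{17}
$$
$$
|\dot\chi^h_{ij}|\le C\big((1+n\gamma)Q+(n+b)(R+|\chi^h_{ij}|)\big).\tag{18}
$$

**Step 3: The cosines stay small.** Average (18) over $j$, or take its maximum. By (16) and $n+b=o(\mu)$, each of $u=R$ and $u=\|\chi\|$ satisfies $\dot u\le\frac\mu2u+e^{-2\alpha b}\mu Q$. Hence
$$
u(t)\le u(0)e^{\mu t/2}+2e^{-2\alpha b}Q(t).\tag{19}
$$

**Step 4: Each token amplifies its own preference.** Multiply (17) by $e^{-\mu t}$ and integrate, using (16) and (19). This gives
$$
\big|e^{-\mu t}\rho_i^h(t)-\rho_i^h(0)\big|
\le C\Big(Q(0)\big(b^{-2}+b^{-1}+be^{-2\alpha b}\big)+\frac n\mu R(0)\Big)
\le\frac{C\iota^2}{\sqrt d}.
$$
Together with (19), this yields $\|z\|\le(1+o(1))Q$. So the assumption of Step 2 holds on all of $[0,t_*]$.

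At time $t_*$, the head $\hat h_i$ has lead at least $(\iota-C\iota^2)b^{-4}\ge b^{-5}$ at every good token. By (19),
$$
\zeta\le\gamma(t_*)+d^{-1/4}+e^{-2\alpha b}.
$$
By (16) and $n\le be^b$, we get $\zeta\to0$ and $n\zeta\le e^{(1-\alpha)b}$. Lemma 13 applies.

**Step 5: Identify the limit.** By Proposition 11(a), the good tokens stay in their caps. By Lemma 8(a), a given token fails to be good with probability at most $C\iota$. So w.h.p. at most $\sqrt\iota\,n$ tokens are not good.

If $\sqrt\iota\,n<1$, every token is good. Otherwise $n\ge\iota^{-1/2}\to\infty$. The $\hat h_i$ are independent and uniform, so w.h.p. every cap receives at least $n/(2H)$ good tokens. Then (F2) and Proposition 11(c) place the remaining limits in caps.

This proves (a) and (c). Proposition 11(b) and the disjointness of the caps give (b). ∎

**Corollary 15 (Number of clusters).** *(Requires: the hypotheses of Theorem 14.)* If $n$ is fixed, the probability of collapse to one point tends to $H^{1-n}$. If $n\to\infty$, then w.h.p. the limit has exactly $H$ clusters. Each contains $(1+o(1))n/H$ tokens, and their pairwise inner products are at most $1/\beta$ in absolute value.

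*Proof.* The labels $\hat h_i$ are independent and uniform. Points in different caps have inner product at most $2s$ in absolute value. ∎

## 8 Conclusion

Orthogonal heads do not go on sharing a random token. The radial shadows push all or almost all of its norm into one head. The temperature determines whether that head is chosen by the whole sequence or by the token. The change occurs when the amplification $e^{\Theta}$ accumulated before alignment equals $\sqrt d$, the inverse size of the initial fluctuations.

The results are asymptotic in $d$. They rely on exact orthogonality, equal ranks, and value matrices equal to the score matrices. We make no claim about trained networks.

## 9 Open Problems

**Open Problem 1 (The critical window).** The labels are all equal just below $\beta_c$ and asymptotically independent just above it. What is the width of the window, and what is their joint law inside it?

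**Open Problem 2 (Long contexts and many heads).** The proof of Theorem 10 loses fixed powers of $n$, and our constants depend on $H$. Where is the threshold when $n$ or $H$ is a power of $d$?

**Open Problem 3 (Per-head softmax).** If each head is divided by its own partition function, the comparison behind Theorem 9 is no longer available. Do heads still die, and are tokens still routed?
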